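\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathbb A}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Robust McKean--Vlasov Systems with Asymmetric Loss Aversion:
A Short Proof of Well-Posedness, Stability, and Propagation of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

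\begin{document}
\maketitle

\begin{abstract}
We give a short proof of well-posedness, stability and propagation of chaos
for the robust forward--backward McKean--Vlasov variational systems of
Kayembe Tshiswaka et al. One contraction lemma handles the forward and the
backward equation, for both the particle system and its limit. It requires
no monotonicity of the generator, and it gives a mean-square trajectory
error of order $1/N$ under second moments. For the empirical laws we prove
the required sampling bound directly, including the stated rate in dimension
four, which the Fournier--Guillin theorem does not provide. Two of the
original assertions are false as printed: the Wasserstein rate in dimensions
at most three under fourth moments alone, and the uniformity of the Yosida
convergence over the family of probabilities. We give counterexamples and
prove corrected statements.
\end{abstract}

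\noindent\textbf{R\'esum\'e.}
Un seul lemme de contraction fournit l'existence, l'unicit\'e, la
stabilit\'e et la propagation du chaos trajectorielle pour ces syst\`emes.
Une estimation directe de l'erreur d'\'echantillonnage donne les vitesses en
distance de Wasserstein. Deux \'enonc\'es ant\'erieurs sont corrig\'es.

\section{Introduction}

\subsection{Background and motivation}

Kayembe Tshiswaka, Mabela Matendo, Bosonga Bofeki and Mbuyi Mukendi
\cite{KMBM} introduced a mean-field model in which each agent compares its
state with a collective benchmark, weighs losses more heavily than gains,
and does not know the volatility. Their main result is that the model is
well posed and stable, and that its forward and regularized backward
components propagate chaos, uniformly over the admissible probabilities.
Their argument goes through a fixed point on flows of measures, a pasting
procedure, several energy estimates under dissipativity assumptions, a
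Minty--Br\'ezis identification, and the theorem of Fournier and Guillin
\cite{FG}.

When particles interact through averages, the coupling error is governed by
a variance. This is the classical argument presented by Sznitman
\cite{Sznitman}. Rates of the same order for backward equations are due to
Buckdahn, Djehiche, Li and Peng \cite{BDLP} and to Lauri\`ere and Tangpi
\cite{LT}. The closest work is that of Gao, Hu and Wen
\cite[Section~3]{GHW}, who obtain the rate $1/N$ for Brownian
forward--backward systems interacting through finitely many Lipschitz
statistics. They allow more general generators, and they construct the limit
and the particle system separately from the $L^p$ theory of backward
equations. We do not claim the rate $1/N$ as new. Our aim is to obtain it,
together with the rest of the theory, from one elementary estimate.

\subsection{The model under study}

Under each admissible probability $P$, with $\E=\E^P$, the system is
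\begin{equation}\label{eq:model}
\begin{cases}
dX_t=b(t,X_t,\E\varphi(X_t),u_t)\,dt
      +\sigma(t,X_t,\E\varphi(X_t),u_t)\,dB_t,\\[2pt]
-dY_t=\bigl[f(t,X_t,\E\varphi(X_t),Y_t,Z_t,\E\psi(Y_t),u_t)
      +\rho\Gamma_t\bigr]dt-Z_t\,dB_t-dL_t,\\[2pt]
X_0=\xi,\qquad Y_T=g(X_T,\E\varphi(X_T)).
\end{cases}
\end{equation}
Here $X$ takes values in $\R^d$. The martingale $L$ is orthogonal to $B$,
and it vanishes when $B$ has the representation property. The signal is a
selection $\Gamma_t\in A(X_t,R_t)$, where $R_t=\E\chi(X_t)$ and
\[
A(x,r)=\varepsilon x+\prod_{k=1}^d\partial\vartheta(x_k-r),\qquad
\vartheta(s)=\kappa_+s_++\kappa_-s_-,
\]
with $\kappa_->\kappa_+>0$ and $\varepsilon>0$. The vector $\varphi$ lists
all the forward observables of \cite{KMBM}, including the scalar observable
$\chi$. We write $A^0(x,r)$ for the element of $A(x,r)$ of least norm. For
$\lambda>0$, the Yosida approximation $A^\lambda(x,r)$ is the solution $v$
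of $v\in A(x-\lambda v,r)$.

\subsection{Analytical difficulties and strategy}

The signal depends only on $X$, so for the backward equation it is a given
source term. The nonsmoothness is therefore no obstacle to existence.
Moreover, the expectation and the empirical mean are both operators of norm
one on $N$-tuples of random variables. The limit and the particle system are
thus two instances of one Lipschitz equation.

We show that the Picard map $\Phi$ of this equation is a contraction on the
whole time interval. Its fixed point $v$ then satisfies
$\|v-w\|\le C\|\Phi w-w\|$ for every $w$. Taking $w=0$ gives the moment
bounds. Taking for $w$ the solution with other data gives stability and the
Yosida limit. Taking independent copies of the limit gives propagation of
chaos.

The weighted norm we use is a form of Bielecki's device \cite{Bielecki}.
Solving backward equations by conditional expectations alone follows Liang,
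Lyons and Qian \cite{LLQ}, and the orthogonal martingale is as in El Karoui
and Huang \cite{EH}. From stochastic analysis we need only the Doob and
Burkholder--Davis--Gundy (BDG) inequalities and the Kunita--Watanabe
decomposition \cite{Protter}. We use neither It\^o's formula, nor Gronwall's
lemma, nor any existence theorem for stochastic equations.

What remains is a question about independent samples. The rate stated in
\cite{KMBM}, under fourth moments and for $N\ge2$, is
\[
\tau(N,d)=N^{-1/2}\ \ (d\le3),\qquad
\tau(N,4)=N^{-1/2}(\log N)^{1/2},\qquad
\tau(N,d)=N^{-2/d}\ \ (d\ge5).
\]
It is attributed there to \cite{FG}. For $d\le4$, however, that theorem
excludes the moment of order exactly four, and for $d=4$ it carries a full
factor $\log N$. We therefore prove the sampling bound as well.

\subsection{Main contributions}

\textbf{Well-posedness and stability.}
Theorems~\ref{thm:forward} and~\ref{thm:backward} give Theorems 3.1, 3.2,
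4.1 and 4.3--4.5 of \cite{KMBM}, without the monotonicity and domination
hypotheses made there.

\textbf{Propagation of chaos.}
Theorem~\ref{thm:chaos} gives the trajectory estimate of
\cite[Theorem~5.2]{KMBM} in every dimension, with $1/N$ in place of
$\tau(N,d)$ and second moments in place of fourth moments.
Theorem~\ref{thm:laws} gives the Wasserstein estimates of
\cite[Theorems~5.1 and~5.2]{KMBM} as stated for $d\ge4$. For $d\le3$ it
gives them under any moment of order greater than four, or under fourth
moments with an extra factor $(\log N)^{1/2}$.

\textbf{Necessary corrections.}
Section~\ref{sec:limits} shows that the printed Wasserstein rate for $d\le3$
is false under fourth moments, and that the exponent $1/2$ of our logarithm
is optimal. It also disproves the uniformity in $P$ of the Yosida
convergence asserted in \cite[Theorem~4.2]{KMBM}. We prove that convergence
under each $P$, with an explicit bound.

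\subsection{Organization of the paper}

Section~\ref{sec:frame} contains the assumptions and the contraction lemma.
Sections~\ref{sec:forward} and~\ref{sec:backward} apply it to the two
components. Section~\ref{sec:chaos} treats the particle approximation, and
Section~\ref{sec:limits} gives the counterexamples.

\section{Robust framework, collective observables and assumptions}
\label{sec:frame}

\subsection{Admissible probabilities and assumptions}

Let $B$ be the canonical process on $\Omega=C([0,T];\R^d)$. Let $\cP$ be a
family of probabilities under which $B$ is a martingale with
$d\langle B\rangle_t=a_t\,dt$ and $\underline a\le a_t\le\overline a$, for
fixed positive definite matrices $\underline a,\overline a$. Under each $P$
we use the usual augmentation of the filtration. The weighted norm
$\operatorname{Tr}(za_tz^\top)^{1/2}$ of \cite{KMBM} is uniformly equivalent
to $|z|$, so we use the latter. The initial value $\xi$ is
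$\cF_0$-measurable and the control $u$ is progressively measurable.

\begin{hypothesis}[Coefficients]\label{H}
The maps $\varphi,\psi,\chi,g$ are Lipschitz. The maps $b,\sigma,f$ are
Borel, and they are Lipschitz in the variables other than $(t,u)$, uniformly
in $(t,u)$. When those variables are zero, they are bounded by $C(1+|u|)$.
\end{hypothesis}

For $p\ge2$, let $(M_p)$ be the condition
\[
\sup_{P\in\cP}\E^P\Bigl[|\xi|^p+\int_0^T|u_t|^p\,dt\Bigr]<\infty .
\]
\emph{Hypothesis~\ref{H} and $(M_2)$ are assumed throughout.} We work under
one $P\in\cP$ at a time. Constants $C$ depend only on $T$, $p$, the
dimensions, $\underline a,\overline a,\rho,\kappa_\pm,\varepsilon$, and the
bounds in the assumptions. They never depend on $P$, $N$ or $\lambda$, so
one may take the supremum over $P$ in every estimate.

\begin{remark}[Conventions]\label{rem:conv}
Three points in the formulation of \cite{KMBM} need to be made precise.
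\begin{enumerate}
\item[(a)] There $Y$ is scalar while $\Gamma$ is a vector. We let $Y$ take
values in $\R^\ell$, $1\le\ell\le d$, and let $\rho$ be an $\ell\times d$
matrix. This covers both the scalar and the vector reading.
\item[(b)] The use of the Pardoux--Peng theorem in \cite{KMBM} presupposes
martingale representation, and then $L=0$ in \eqref{eq:model}. For a
particle, $L$ also carries the noise of the other particles. Any solution of
the equations written without $L$ is a solution in our sense, so by
uniqueness our estimates apply to it.
\item[(c)] The limiting particles in \cite{KMBM} are independent and
identically distributed. Accordingly, each particle uses the same
functionals $u$ and $a$, evaluated on its own path. For deterministic $u$
and $a$ this makes no difference.
\end{enumerate}
\end{remark}

\subsection{Collective observables as averaging operators}

Fix $N\ge1$. We work on $(\Omega^N,P^{\otimes N})$ with the augmented
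product filtration, and $(\xi^i,u^i,B^i)$ denotes the copy of $(\xi,u,B)$ on
the $i$th factor. For $N$-tuples of random variables or processes, put
\[
\|U\|_p=\max_i\|U^i\|_{L^p},\qquad
\|U\|_{\cS}=\Bigl\|\sup_t|U_t|\Bigr\|_p,\qquad
\|U\|_{\cH}=\Bigl\|\Bigl(\int_0^T|U_t|^2dt\Bigr)^{1/2}\Bigr\|_p .
\]
Let $\cS^p$ and $\cH^p$ be the corresponding Banach spaces of c\`adl\`ag
adapted tuples and of progressively measurable tuples. Equations between
tuples are read componentwise, the $i$th one being driven by $B^i$.

Let $\Pi$ be either of the operators
\[
(\E U)^i=\E[U^i],\qquad (\Av U)^i=\frac1N\sum_{j=1}^NU^j .
\]
By Minkowski's and Jensen's inequalities, $\Pi$ increases neither
$\|\cdot\|_p$ nor $\|\cdot\|_{\cH}$. Set
\[
b^\Pi(X)^i_t=b\bigl(t,X^i_t,(\Pi\varphi(X_t))^i,u^i_t\bigr).
\]
Define $\sigma^\Pi(X)$, $f^\Pi(X,Y,Z)$ and $g^\Pi(X_T)$ in the same way, by
writing $\Pi$ for $\E$ in \eqref{eq:model}. For every time interval $I$,
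Hypothesis~\ref{H} gives
\begin{equation}\label{eq:lip}
\bigl\|\bigl(b^\Pi(X)-b^\Pi(X')\bigr)\one_I\bigr\|_{\cH}
\le C\|(X-X')\one_I\|_{\cH}.
\end{equation}
The same holds for $\sigma^\Pi$, and for $f^\Pi$ as a function of $(X,Y,Z)$.
Likewise $g^\Pi$ is Lipschitz for $\|\cdot\|_p$. Under $(M_p)$, the values
of these four maps at zero have norm at most $C$.

The choice $N=1$, $\Pi=\E$ gives \eqref{eq:model}. The choice $\Pi=\Av$
gives the particle system.

\subsection{The contraction lemma}

\begin{lemma}[Fixed point and residual bound]\label{lem:fix}
Let $E$ be a Banach space with seminorms $[\,\cdot\,]_t$, nondecreasing in
$t\le T$, such that $[\,\cdot\,]_T=\|\cdot\|$ and $[\,\cdot\,]_t=0$ for
$t<0$. Let $K\ge1$, and suppose that $\Phi:E\to E$ satisfies
\begin{equation}\label{eq:causal}
[\Phi v-\Phi w]_t\le K\bigl(\sqrt\theta\,[v-w]_t+[v-w]_{t-\theta}\bigr)
\end{equation}
for all $v,w\in E$, $t\in[0,T]$ and $\theta>0$. Then $\Phi$ has a unique
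fixed point $v$, and
\[
\|v-w\|\le C(K,T)\,\|\Phi w-w\|\qquad\text{for every }w\in E.
\]
\end{lemma}

\begin{proof}
Take $\theta=(4K)^{-2}$ and the equivalent norm
$\|v\|_*=\sup_{0\le t\le T}(4K)^{-t/\theta}[v]_t$. After weighting, each of
the two terms on the right of \eqref{eq:causal} is at most
$\frac14\|v-w\|_*$. So $\Phi$ is a $\frac12$-contraction, and its fixed
point satisfies $\|v-w\|_*\le\frac12\|v-w\|_*+\|\Phi w-w\|_*$.
\end{proof}

\section{Existence, uniqueness and stability of the forward dynamics}
\label{sec:forward}

\begin{proposition}[Forward estimate]\label{prop:forward}
Assume $(M_p)$ and let $\Pi\in\{\E,\Av\}$. The equation
\begin{equation}\label{eq:forward}
X=\xi+\int_0^\cdot b^\Pi(X)\,dt+\int_0^\cdot\sigma^\Pi(X)\,dB
\end{equation}
has a unique solution in $\cS^p$, and $\|X\|_{\cS}\le C$. If
$X'=\xi'+\int_0^\cdot b'\,dt+\int_0^\cdot\sigma'\,dB$ with
$\xi'\in L^p(\cF_0)$ and $b',\sigma'\in\cH^p$, then
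\begin{equation}\label{eq:resF}
\|X-X'\|_{\cS}\le C\bigl(\|\xi-\xi'\|_p+\|b^\Pi(X')-b'\|_{\cH}
+\|\sigma^\Pi(X')-\sigma'\|_{\cH}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
On $E=\cS^p$ put $[v]_t=\|v\one_{[0,t]}\|_{\cS}$. For any $X'$ of the stated
form, the Cauchy--Schwarz and BDG inequalities give
\begin{equation}\label{eq:linF}
[X']_t\le C\bigl(\|\xi'\|_p+\|b'\one_{[0,t]}\|_{\cH}
+\|\sigma'\one_{[0,t]}\|_{\cH}\bigr).
\end{equation}
Hence the right side of \eqref{eq:forward} defines a map $\Phi:E\to E$.
Apply \eqref{eq:linF} and \eqref{eq:lip} to $\Phi v-\Phi w$, and split the
time integral at $t-\theta$:
\[
[\Phi v-\Phi w]_t\le C\|(v-w)\one_{[0,t]}\|_{\cH}
\le C\bigl(\sqrt\theta\,[v-w]_t+\sqrt T\,[v-w]_{t-\theta}\bigr).
\]
Lemma~\ref{lem:fix} gives existence and uniqueness. Its residual bound,
with \eqref{eq:linF} applied to $\Phi X'-X'$, gives \eqref{eq:resF}. Taking
$X'=0$ bounds $\|X\|_{\cS}$.
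\end{proof}

\begin{theorem}[Robust forward well-posedness]\label{thm:forward}
For each $P\in\cP$, the forward equation in \eqref{eq:model} has a unique
solution $X\in\cS^2$. Its law is $W_2$-continuous in time, and under $(M_p)$
we have $\E\sup_t|X_t|^p\le C$. If $b,\sigma$ are also Lipschitz in $u$, the
solutions with data $(\xi,u)$ and $(\xi',u')$ satisfy
\[
\E\sup_t|X_t-X'_t|^2\le
C\,\E\Bigl[|\xi-\xi'|^2+\int_0^T|u_t-u_t'|^2dt\Bigr].
\]
When $u=u'$, the additional assumption is not needed.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:forward} with $N=1$ and $\Pi=\E$. The law is
continuous because $X$ has continuous paths and lies in $\cS^2$. For
stability, the two coefficient differences in \eqref{eq:resF} are pointwise
at most $C|u-u'|$.
\end{proof}

Lipschitz continuity in $u$ is used tacitly in \cite[Theorem~3.2]{KMBM}. It
cannot be dropped, as $b=|u|^{1/2}$, $\sigma=0$ and small constant controls
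show.

\section{Analysis of the selected backward component}\label{sec:backward}

\subsection{The Yosida approximation in closed form}

\begin{lemma}[Properties of the signal]\label{lem:yosida}
The vectors $A^\lambda(x,r)$ and the elements of $A(x,r)$ have norm at most
$C(1+|x|)$. For $\lambda>0$, the map $A^\lambda$ is $C/\lambda$-Lipschitz in
$(x,r)$. For $0<\lambda\le1$,
\begin{equation}\label{eq:yosida}
|A^\lambda(x,r)-A^0(x,r)|^2\le
C\lambda(1+|x|^2)+C\sum_{k=1}^d\one_{\{0<|x_k-r|\le\sqrt\lambda\}} .
\end{equation}
\end{lemma}

\begin{proof}
The coordinates decouple, so let $d=1$. Put
$J=[\varepsilon x-\kappa_-,\varepsilon x+\kappa_+]$ and
$m=\kappa_-+\varepsilon|x|$. Then $A(x,r)\subset J\subset[-m,m]$. The
relation $v\in A(x-\lambda v,r)$ reads
\[
(1+\lambda\varepsilon)v-\varepsilon x\in\partial\vartheta(x-r-\lambda v).
\]
It says that $v$ is the point of $J/(1+\lambda\varepsilon)$ nearest to
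$(x-r)/\lambda$. Thus
\[
A^\lambda(x,r)=\operatorname{median}
\Bigl\{\frac{\varepsilon x-\kappa_-}{1+\lambda\varepsilon},\
\frac{x-r}{\lambda},\
\frac{\varepsilon x+\kappa_+}{1+\lambda\varepsilon}\Bigr\},
\]
which gives the growth and Lipschitz bounds. Both
$(1+\lambda\varepsilon)A^\lambda$ and $A^0$ lie in $J$, and they are equal
if $x=r$ or $|x-r|>\lambda m$. Therefore
\[
|A^\lambda-A^0|\le\lambda\varepsilon m
+(\kappa_++\kappa_-)\one_{\{0<|x-r|\le\lambda m\}} .
\]
The indicator is at most $\one_{\{0<|x-r|\le\sqrt\lambda\}}+\lambda m^2$,
and \eqref{eq:yosida} follows.
\end{proof}

\subsection{The backward equation with a given signal}

Let $G\in L^p(\cF_T)$ and $F\in\cH^p$. We say that
$(Y,Z)\in\cS^p\times\cH^p$ \emph{has data} $(G,F)$ if
\begin{equation}\label{eq:data}
Y_t=G+\int_t^TF_s\,ds-\int_t^TZ_s\,dB_s-(L_T-L_t),\qquad 0\le t\le T,
\end{equation}
for some square-integrable martingales $L^i$ with $L^i_0=0$ and
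$[L^i,B^i]=0$.

\begin{proposition}[Backward estimate]\label{prop:backward}
Assume $(M_p)$, let $X$ solve \eqref{eq:forward}, and let $\Gamma\in\cH^p$.
There is a unique pair $(Y,Z)$ with data
$\bigl(g^\Pi(X_T),\,f^\Pi(X,Y,Z)+\rho\Gamma\bigr)$, and
$\|Y\|_{\cS}+\|Z\|_{\cH}\le C(1+\|\Gamma\|_{\cH})$. If $(Y',Z')$ has data
$(G',F')$, then
\begin{equation}\label{eq:resB}
\begin{split}
&\|Y-Y'\|_{\cS}+\|Z-Z'\|_{\cH}\\
&\qquad\le C\bigl(\|g^\Pi(X_T)-G'\|_p
+\|f^\Pi(X,Y',Z')+\rho\Gamma-F'\|_{\cH}\bigr).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Given data.}
Let $M_t=\E[G+\int_0^TF_s\,ds\mid\cF_t]$. Equation \eqref{eq:data} holds
exactly when $Y=M-\int_0^\cdot F\,ds$ and $M=M_0+\int_0^\cdot Z\,dB+L$. By
the Kunita--Watanabe theorem, a square-integrable martingale has exactly one
such decomposition with $L$ orthogonal to $B$. So $(G,F)$ determines
$(Y,Z)$, and does so linearly.

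Fix $t$ and let $Q=|G|+\int_t^T|F_s|\,ds$. For $s\ge t$ we have
$|Y_s|\le\E[Q\mid\cF_s]$. Also $|M_T-M_t|\le Q+|Y_t|$, and by orthogonality
the quadratic variation of $M$ on $(t,T]$ is at least
$\int_t^T\operatorname{Tr}(Z_sa_sZ_s^\top)\,ds$. The Doob and BDG
inequalities give
\begin{equation}\label{eq:linB}
\|Y\one_{[t,T]}\|_{\cS}+\|Z\one_{[t,T]}\|_{\cH}
\le C\Bigl\||G|+\int_t^T|F_s|\,ds\Bigr\|_p .
\end{equation}

\textbf{Fixed point.}
On $E=\cS^p\times\cH^p$, let $[v]_t$ be the norm of $v\one_{[T-t,T]}$. Let
$\Phi v$ be the pair with data $(g^\Pi(X_T),f^\Pi(X,v)+\rho\Gamma)$. Apply
\eqref{eq:linB} to $\Phi v-\Phi w$, split the integral at $T-t+\theta$, and
use Cauchy--Schwarz and \eqref{eq:lip} on each part:
\[
\begin{split}
[\Phi v-\Phi w]_t
&\le C\Bigl\|\int_{T-t}^T|f^\Pi(X,v)-f^\Pi(X,w)|\,ds\Bigr\|_p\\
&\le C\bigl(\sqrt\theta\,[v-w]_t+\sqrt T\,[v-w]_{t-\theta}\bigr).
\end{split}
\]
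Lemma~\ref{lem:fix} gives existence and uniqueness. Its residual bound,
with \eqref{eq:linB} applied to $\Phi(Y',Z')-(Y',Z')$, gives
\eqref{eq:resB}. Taking $(Y',Z')=0$ gives the moment bound.
\end{proof}

\subsection{Robust variational well-posedness}

Return to $N=1$ and $\Pi=\E$. For $\lambda\ge0$ let
$\Gamma^\lambda_t=A^\lambda(X_t,R_t)$, and put
\[
\omega_P(\eta)=\sum_{k=1}^d\int_0^TP\bigl(0<|(X_t)_k-R_t|\le\eta\bigr)\,dt .
\]
By dominated convergence, $\omega_P(\eta)\to0$ as $\eta\downarrow0$, for
every $P$.

\begin{theorem}[Existence, uniqueness, stability and Yosida limit]
\label{thm:backward}
Let $\Gamma$ be any progressively measurable selection of $A(X,R)$, such as
the canonical selection $\Gamma^0$, or let $\Gamma=\Gamma^\lambda$ with
$\lambda>0$. All norms below are taken with $p=2$.
\begin{enumerate}
\item[(i)] The backward equation in \eqref{eq:model} has a unique solution
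in $\cS^2\times\cH^2$, and $\|Y\|_{\cS}+\|Z\|_{\cH}\le C$. If $(M_q)$ holds
for some $q\ge2$, then $\E\sup_t|Y_t|^q\le C$.
\item[(ii)] If $(Y',Z')$ is the solution with the same signal and
coefficients $(g',f')$, then
\[
\|Y-Y'\|_{\cS}+\|Z-Z'\|_{\cH}\le C\bigl(\|g-g'\|_2+\|f-f'\|_{\cH}\bigr),
\]
where the coefficients are evaluated along $(X,Y',Z')$.
\item[(iii)] Let $(Y^\lambda,Z^\lambda)$ be the solution with signal
$\Gamma^\lambda$. For $0<\lambda\le1$,
\[
\|\Gamma^\lambda-\Gamma^0\|_{\cH}^2+\|Y^\lambda-Y^0\|_{\cS}^2
+\|Z^\lambda-Z^0\|_{\cH}^2\le C\bigl(\lambda+\omega_P(\sqrt\lambda)\bigr).
\]
So the regularized solutions converge to the canonical one under each $P$.
The convergence is uniform in $P$ if $\sup_P\omega_P(\eta)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:yosida} gives $|\Gamma|\le C(1+|X|)$, so (i) follows from
Propositions~\ref{prop:forward} and~\ref{prop:backward}. The solutions
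obtained with exponents $2$ and $q$ agree by uniqueness. Part (ii) is
\eqref{eq:resB}. For (iii), integrate \eqref{eq:yosida} to bound the first
term. Then apply \eqref{eq:resB} with $\Gamma=\Gamma^0$ and
$(Y',Z')=(Y^\lambda,Z^\lambda)$. Its right side is
$C\|\rho(\Gamma^0-\Gamma^\lambda)\|_{\cH}$.
\end{proof}

\section{Robust propagation of chaos}\label{sec:chaos}

\subsection{Forward and regularized backward trajectories}

Fix $\lambda>0$. The particle system $(X^N,Y^N,Z^N)$ is given by
Propositions~\ref{prop:forward} and~\ref{prop:backward} with $p=2$,
$\Pi=\Av$ and $\Gamma=A^\lambda(X^N,\Av\chi(X^N))$. Let
$(\bar X,\bar Y,\bar Z)$ be the tuple whose $i$th component is the copy of
$(X,Y^\lambda,Z^\lambda)$ on the $i$th factor. By independence, a martingale
on one factor remains a martingale on the product, with the same brackets.
So this tuple solves the same equations with $\E$ in place of $\Av$.

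\begin{theorem}[Propagation of chaos for trajectories]\label{thm:chaos}
For all $P\in\cP$, $\lambda>0$ and $1\le i\le N$,
\begin{gather}
\E\sup_t|X^{N,i}_t-\bar X^i_t|^2\le\frac CN,\label{eq:chaosF}\\
\E\Bigl[\sup_t|Y^{N,i}_t-\bar Y^i_t|^2
+\int_0^T|Z^{N,i}_t-\bar Z^i_t|^2dt\Bigr]\le\frac{C(1+\lambda^{-2})}N .
\label{eq:chaosB}
\end{gather}
\end{theorem}

\begin{proof}
Let $U$ be any of $\varphi(\bar X_t)$, $\chi(\bar X_t)$, $\psi(\bar Y_t)$.
Its components are independent and identically distributed, with second
moment at most $C$. Hence
\begin{equation}\label{eq:var}
\|\Av U-\E U\|_2^2=\frac1N\,\E|U^1-\E U^1|^2\le\frac CN .
\end{equation}
Apply \eqref{eq:resF} with $\Pi=\Av$ and $X'=\bar X$, so that
$b'=b^{\E}(\bar X)$ and $\sigma'=\sigma^{\E}(\bar X)$. By \eqref{eq:var} the
right side is at most $CN^{-1/2}$. This proves \eqref{eq:chaosF}.

Next apply \eqref{eq:resB} with $(Y',Z')=(\bar Y,\bar Z)$. We must bound the
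three differences
\begin{gather*}
g^{\Av}(X^N_T)-g^{\E}(\bar X_T),\qquad
f^{\Av}(X^N,\bar Y,\bar Z)-f^{\E}(\bar X,\bar Y,\bar Z),\\
A^\lambda(X^N,\Av\chi(X^N))-A^\lambda(\bar X,\E\chi(\bar X)).
\end{gather*}
In each, replace $X^N$ by $\bar X$ using \eqref{eq:chaosF}, and then $\Av$
by $\E$ using \eqref{eq:var}. The first two have norm at most $CN^{-1/2}$.
By Lemma~\ref{lem:yosida}, the third has norm at most
$C\lambda^{-1}N^{-1/2}$. This proves \eqref{eq:chaosB}.
\end{proof}

\subsection{Uniform control of the sampling error}

This subsection does not involve the dynamics. Let $\hat\mu$ be the
empirical measure of $N$ independent points with law $\mu$. When $d\ge5$, or
when $d\le3$ and $p>4$, Lemma~\ref{lem:sample} below is contained in
\cite{FG}. To reach $\tau(N,4)$ we need the following bound with $D=4$. The
corresponding bounds in \cite{FG,Fournier} have an extra factor $\log N$,
and we know of no earlier proof without it for general $\mu$.

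The proof uses duality and a smoothed Green kernel, in the spirit of
\cite{AST,BL}. The test function is an inf-convolution as in \cite{LL};
compare the bound of $W_2^2$ by the Zolotarev distance in \cite{BB}. The
choice of a radius through the maximal function is Hedberg's device
\cite{Hedberg}.

\begin{lemma}[Bounded support]\label{lem:compact}
If $D\ge4$ and $\mu$ is carried by the closed unit ball $\Ball$ of $\R^D$,
then $\E W_2^2(\hat\mu,\mu)\le C_DN^{-2/D}$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $D$. Put $\eta=N^{-1/D}$ and
$W=W_2(\mu,\hat\mu)$, and let $\pi(dy,dy')$ be an optimal coupling of $\mu$
and $\hat\mu$.

\textbf{A test function.}
By Kantorovich duality \cite[Chapter~5]{Villani}, there are continuous
functions $\alpha,\beta$ on $\Ball$ such that
$\alpha(y')-\beta(y)\le|y-y'|^2$, with equality on
$\operatorname{supp}\pi$. The function
\[
h(x)=\min_{z\in\Ball}\bigl\{\beta(z)+3|x-z|^2\bigr\},\qquad x\in\R^D,
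\]
is locally Lipschitz, and $\alpha\le h\le\beta$ on $\Ball$. Hence
$W^2\le\int h\,d(\hat\mu-\mu)$. If $z$ attains the minimum at $x$ and
$(y,y')\in\operatorname{supp}\pi$, then $\beta(y)\le\alpha(y')$, so
\[
3|x-z|^2-3|x-y|^2\le\beta(y)-\beta(z)\le|z-y'|^2\le2|x-z|^2+2|x-y'|^2 .
\]
Wherever $h$ is differentiable, $\nabla h(x)=6(x-z)$. Thus, for almost every
$x$,
\begin{equation}\label{eq:grad}
|\nabla h(x)|\le C\bigl(|x-y|+|y-y'|\bigr)
\qquad\text{for all }(y,y')\in\operatorname{supp}\pi .
\end{equation}
Subtract $h(0)$ from $h$, and multiply by a fixed smooth cutoff equal to $1$
on $2\Ball$ and supported in $3\Ball$. This leaves
$\int h\,d(\hat\mu-\mu)$ unchanged. It preserves \eqref{eq:grad}, because
the new gradient is bounded by $C$ and $|x-y|\ge1$ outside $2\Ball$.

\textbf{Smoothing.}
A compactly supported Lipschitz function satisfies
\[
h(y)=c_D\int\frac{y-x}{|y-x|^D}\cdot\nabla h(x)\,dx,
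\]
where $1/c_D$ is the area of the unit sphere \cite[Chapter~V]{Stein}.
Replace the kernel by $K(y-x)$, where $K(z)=c_Dz/(|z|\vee\eta)^D$. The two
kernels differ only for $|z|<\eta$, and by at most $\eta$ in $L^1$. For
$(y,y')\in\operatorname{supp}\pi$, \eqref{eq:grad} shows that $h(y)$ and
$h(y')$ each change by at most $C\eta(\eta+|y-y'|)$. Integrating against
$\pi$ gives
\begin{equation}\label{eq:smooth}
W^2\le C\eta(\eta+W)+\int_{3\Ball}|\nabla h|\,|V|\,dx,\qquad
V(x)=\int K(y-x)\,(\hat\mu-\mu)(dy).
\end{equation}
Let $k(z)=(|z|\vee\eta)^{2-2D}$, $w=k*\mu$ and $S=|V|\sqrt{N/w}$. Since
$|K|^2\le Ck$, independence of the sample gives $\E S(x)^2\le C$ for every
$x$.

\textbf{A pointwise bound.}
Let $\mu^*(x)=\sup_{r>0}r^{-D}\mu(x+r\Ball)$. The Hardy--Littlewood
inequality $|\{\mu^*>s\}|\le C/s$ \cite[Chapter~I]{Stein} implies
$\int_{3\Ball}\sqrt{\mu^*}\,dx\le C$. Since $D\ge4$, we have
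$k(z)\le\eta^{4-D}|z|^{-D-2}$. Summing over dyadic annuli gives
\[
\int_{|x-y|>r}k(x-y)\,\mu(dy)\le C_0\,\eta^{4-D}\mu^*(x)\,r^{-2}.
\]
For $x$ with $\mu^*(x)<\infty$, choose $r$ so that the right side equals
$w(x)/2$. The measure $\one_{\{|x-y|\le r\}}k(x-y)\,\pi(dy,dy')$ then has
mass between $w(x)/2$ and $w(x)$. Integrate the square of \eqref{eq:grad}
against it:
\[
|\nabla h(x)|^2w(x)\le C\eta^{4-D}\mu^*(x)+CH(x),\qquad
H(x)=\int k(x-y)\,|y-y'|^2\,d\pi .
\]

\textbf{Conclusion.}
We have $\int H\,dx=W^2\int k=C\eta^{2-D}W^2$ and
$|V|=\eta^{D/2}\sqrt w\,S$. So \eqref{eq:smooth} and Cauchy--Schwarz give
\[
W^2\le C\eta^2\Bigl(1+\int_{3\Ball}\sqrt{\mu^*}\,S\,dx\Bigr)
+C\eta W\bigl(1+\|S\|_{L^2(3\Ball)}\bigr).
\]
By Young's inequality,
$W^2\le C\eta^2\bigl(1+\int_{3\Ball}(\sqrt{\mu^*}\,S+S^2)\,dx\bigr)$. The
expectation of the right side is at most $C\eta^2$.
\end{proof}

For $p\ge4$, define
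\[
\tau_p(N,d)=
\begin{cases}
N^{-1/2}\bigl(\log(N+1)\bigr)^{1/2},&p=4\text{ and }d\le4,\\
N^{-2/\max(d,4)},&\text{otherwise}.
\end{cases}
\]

\begin{lemma}[Finite moments]\label{lem:sample}
If $p\ge4$ and $\mu$ is a law on $\R^d$ with $\int|x|^p\,d\mu\le M$, then
$\E W_2^2(\hat\mu,\mu)\le C(d,p,M)\,\tau_p(N,d)$.
\end{lemma}

\begin{proof}
Embed $\R^d$ in $\R^D$, where $D=\max(d,4)$. As in \cite{FG}, split the
space into the shells $\Ball$ (for $n=0$) and
$2^n\Ball\setminus2^{n-1}\Ball$ (for $n\ge1$). Let $m_n$ and $\hat m_n$ be
their masses under $\mu$ and $\hat\mu$. Let $\mu_n$ be $\mu$ conditioned on
the $n$th shell, and put $\tilde\mu=\sum_n\hat m_n\mu_n$.

Condition on the shell containing each sample point, and apply
Lemma~\ref{lem:compact}, rescaled, in each occupied shell. This gives
\[
\E W_2^2(\hat\mu,\tilde\mu)\le
C\sum_n4^n\,\E\bigl[\hat m_n(N\hat m_n)^{-2/D}\one_{\{\hat m_n>0\}}\bigr].
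\]
Each expectation on the right is at most $m_n$. By Jensen's inequality it is
also at most $m_n(Nm_n)^{-2/D}$. Next, leaving the common mass in place
gives
\[
W_2^2(\tilde\mu,\mu)\le2\int|x|^2\,d|\tilde\mu-\mu|
\le2\sum_n4^n|\hat m_n-m_n|,
\]
and $\E|\hat m_n-m_n|\le2m_n\min\{1,(Nm_n)^{-1/2}\}$. Since $2/D\le1/2$, we
obtain
\[
\E W_2^2(\hat\mu,\mu)\le
C\sum_n4^n\min\bigl\{m_n,\ N^{-2/D}m_n^{1-2/D}\bigr\}.
\]
The moment bound gives $\sum_n2^{pn}m_n\le C$. Unless $p=D=4$, we have
$p(1-2/D)>2$, so $\sum_n4^nm_n^{1-2/D}\le C$ and we are done. If $p=D=4$,
the terms with $n\le n_0$ sum to at most $C\sqrt{(n_0+1)/N}$ by
Cauchy--Schwarz, and the others sum to at most $C4^{-n_0}$. Take
$n_0=\lceil\log N\rceil$.
\end{proof}

\subsection{Convergence of the empirical laws}

Let $\mu_t^N$ and $\nu_t^N$ be the empirical measures of the tuples $X^N_t$
and $Y^N_t$. Let $\mu_t$ and $\nu_t$ be the laws of $X_t$ and $Y^\lambda_t$
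under $P$.

\begin{theorem}[Robust Wasserstein rates]\label{thm:laws}
Assume $(M_p)$ for some $p\ge4$. For all $N\ge1$ and $\lambda>0$,
\begin{align*}
\sup_{P\in\cP}\sup_{t\le T}\E W_2^2(\mu^N_t,\mu_t)&\le C\,\tau_p(N,d),\\
\sup_{P\in\cP}\sup_{t\le T}\E W_2^2(\nu^N_t,\nu_t)
&\le C\,\tau_p(N,d)+\frac C{\lambda^2N}.
\end{align*}
In particular, for $N\ge2$ and fixed $\lambda$, both rates are
$O(\tau(N,d))$ if $d\ge4$ or $p>4$.
\end{theorem}

\begin{proof}
Let $\hat\mu_t$ be the empirical measure of $\bar X_t$. Pairing equal
indices gives
\[
W_2^2(\mu^N_t,\mu_t)\le
\frac2N\sum_i|X^{N,i}_t-\bar X^i_t|^2+2W_2^2(\hat\mu_t,\mu_t).
\]
Apply Theorem~\ref{thm:chaos} to the first term. Apply
Lemma~\ref{lem:sample} to the second, with the moment bound of
Theorem~\ref{thm:forward}. The same argument applies to $Y^N$, viewed in
$\R^d\supset\R^\ell$, with the moment bound of
Theorem~\ref{thm:backward}(i).
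\end{proof}

\section{Discussion and limitations}\label{sec:limits}

In both examples below, $\xi=0$, $b=u$, $\sigma=0$, $f=-y/2$, and all
observables are zero. The generator satisfies the monotonicity and
domination assumptions (H5) and (H5bis) of \cite{KMBM}, with
$\gamma=L_f=1/2$ and $L_\delta=0$.

\subsection{Why the logarithm is needed under fourth moments}

\begin{proposition}[Lower bound]
For every $d\ge1$ and $s\in(0,1/2)$, there is a model satisfying $(M_4)$ in
which both $\E W_2^2(\mu^N_T,\mu_T)$ and $\E W_2^2(\nu^N_T,\nu_T)$ are at
least $cN^{-1/2}(\log N)^{1/2-s}$ for some $c>0$ and all large $N$.
\end{proposition}

For independent samples on the line, the exact worst-case rate
$\sqrt{\log N/N}$ under fourth moments is due to Tran \cite{Tran}.

\begin{proof}
Let $\mu$ give mass $m_n=16^{-n}n^{-1-2s}$ to $2^ne_1$ for $n\ge1$, and the
remaining mass to $0$. Its fourth moment is finite. Take
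$\underline a=\overline a=I$, $T=2$ and $u_t=\zeta\one_{\{t>1\}}$, where
$\zeta$ is a function of $B_1-B_0$ with law $\mu$. Let $g$ be the projection
of $x$ on its first $\ell$ coordinates. Both quantities then equal
$\E W_2^2(\hat\mu,\mu)$.

Let $\hat m_n=\hat\mu(\{2^ne_1\})$. Any excess mass at $2^ne_1$ must travel
at least $2^{n-1}$, so
\[
W_2^2(\hat\mu,\mu)\ge\sum_{n\ge1}4^{n-1}(\hat m_n-m_n)_+ .
\]
If $Nm_n\ge1$, the centered binomial variable $\Delta=N(\hat m_n-m_n)$
satisfies $\E\Delta^2\ge Nm_n/2$ and $\E\Delta^4\le4(Nm_n)^2$. H\"older's
inequality gives
\[
2\,\E\Delta_+=\E|\Delta|\ge(\E\Delta^2)^{3/2}(\E\Delta^4)^{-1/2}
\ge c\sqrt{Nm_n}.
\]
For large $N$, every $n\le\frac14\log N$ satisfies $Nm_n\ge1$. Hence
$\E W_2^2(\hat\mu,\mu)\ge cN^{-1/2}\sum_{n\le(\log N)/4}n^{-1/2-s}$, which
proves the claim.
\end{proof}

This model also explains Remark~\ref{rem:conv}(c). If all particles shared
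one realization of $u$, they would coincide, and $\mu^N_T$ would not
converge to $\mu_T$.

\subsection{Why the Yosida limit need not be uniform}

\begin{proposition}[Failure of uniform convergence]
There is a model with bounded control in which
$\sup_{P\in\cP}|Y^\lambda_0-Y^0_0|\ge\kappa_+/2$ for every $\lambda>0$.
\end{proposition}

\begin{proof}
Take $d=\ell=T=\rho=1$, $\underline a=1$, $\overline a=2$ and $g=0$, and let
$\cP$ contain the laws with constant volatility. Let
$u_t=\langle B\rangle_t-t$, truncated to $[0,1]$, where $\langle B\rangle$
is the pathwise quadratic variation \cite{Karandikar}. Under the probability
with $a\equiv1+c$, $0<c\le1$, we have $X_t=ct^2/2$. Thus
$\Gamma^0_t\ge\kappa_+$ for $t>0$, while the median formula gives
$\Gamma^\lambda_t\le c/\lambda$. The backward solutions are deterministic,
and for $c\le\lambda\kappa_+$,
\[
Y^0_0-Y^\lambda_0=\int_0^1e^{-t/2}(\Gamma^0_t-\Gamma^\lambda_t)\,dt
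\ge\frac12\Bigl(\kappa_+-\frac c\lambda\Bigr).
\]
Let $c\downarrow0$.
\end{proof}

Since $Y^\lambda\to Y^0$ under each $P$, this family cannot be Cauchy
uniformly in $P$. Uniform convergence therefore requires an additional
condition, such as the one in Theorem~\ref{thm:backward}(iii). None of the
other results depends on it.

\section*{Conclusion}

The residual bound of Lemma~\ref{lem:fix} yields well-posedness, moment
bounds, stability, the Yosida limit and propagation of chaos for
trajectories. The dimension-dependent rate and the fourth moments enter only
through the approximation of a law by an independent sample, which is
covered by Lemma~\ref{lem:sample}.

\end{document}
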